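\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\ba{\bm{a}} \def\bx{\bm{x}} \def\bz{\bm{z}} \def\bu{\bm{u}}
\def\by{\bm{y}} \def\bg{\bm{g}} \def\bt{\bm{t}} \def\bxi{\bm{\xi}}
\def\BA{\bm{A}} \def\BH{\bm{H}} \def\BU{\bm{U}} \def\BX{\bm{X}}
\def\BD{\bm{\Delta}}
\def\C{\mathbb{C}} \def\R{\mathbb{R}} \def\Z{\mathbb{Z}} \def\E{\mathbb{E}}
\def\cL{\mathcal{L}} \def\cM{\mathcal{M}} \def\cE{\mathcal{E}} \def\cD{\mathcal{D}}
\def\CN{\mathcal{CN}} \def\ii{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A loss function without spurious local minima for ptychography,\\ and its critical exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ptychography a vector $\bx\in\C^n$ is recovered from quadratic equations, each of which involves only a small patch of its entries. We construct a loss function on $\C^n$, with no lifting or overparametrization, all of whose local minimizers are solutions and all of whose other critical points have a direction of negative curvature. It takes the activated quartic loss of Li, Cai and Wei on each patch and raises it to a power $\gamma<1/2$ before summing. With high probability the result holds for all signals and all scan patterns at once. For scans of bounded overlap it needs $O(n)$ local Gaussian measurements, or $O(n\log^2d)$ Fourier intensities from a single finely speckled probe, where $d$ is the patch size. It also covers raster scans of images of bounded local contrast in which no single diffraction pattern determines its window. The exponent $1/2$ is sharp: on a long closed scan, every exponent $\gamma>1/2$ and every sum of continuously differentiable patch losses produces spurious local minima. A benign loss on a closed scan of $J$ patches must have condition number at least of order $J$, and our construction attains $J^{1+\epsilon}$.
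\end{abstract}

\section{Introduction}

Ptychography images a large specimen by moving a small probe across it and recording a diffraction pattern at each position \cite{FS}. The unknown is a vector $\bx\in\C^n$, its index set is covered by overlapping \emph{patches} $P_1,\dots,P_J$, and the data are
\begin{equation}\label{eq:problem}
y_{jk}=|\ba_{jk}^*\bx|^2,\qquad j=1,\dots,J,\quad k=1,\dots,m,
\end{equation}
where the known vector $\ba_{jk}$ is supported in $P_j$. In practice \eqref{eq:problem} is solved by local descent on a nonconvex loss over $\C^n$. This paper asks whether that loss can be chosen to have no spurious local minima.

For dense Gaussian measurements the question is well understood. Sun, Qu and Wright \cite{SQW} showed that the quartic least squares loss has a benign landscape given $m\gtrsim n\log^3n$ measurements, and this was reduced to $n\log n$ in \cite{CHLW1}. Li, Cai and Wei \cite{LCW} treated the loss itself as something to be designed. By damping the large terms with an activation function they reached the optimal order $m\gtrsim n$ in the real case. Other losses with this property followed \cite{CHLW2,CHLW3}.

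Landscape guarantees beyond the Gaussian model have relied on overparametrization, that is, on replacing the unknown vector by an $n\times p$ matrix. McRae \cite{McR1,McR2} gave deterministic conditions under which this succeeds, with a width $p$ governed by the global conditioning of the measurements. For coded diffraction patterns \cite{CLS}, Cai, Jin, Wu and Xia \cite{CJWX} recently obtained a benign landscape for a fixed signal with $O(\log n)$ masks and $p=O(\log^5n)$.

Local measurements raise a further difficulty. Each patch sees $\bx$ only up to a phase of its own, and these phases have to be reconciled through the overlaps. Provable methods either invert a lifted linear system and then synchronize the phases \cite{IVW,IPSV}, or assume a good initial guess \cite{BEB}. We know of no published loss for \eqref{eq:problem} that is free of spurious local minima on scans of arbitrary size.

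\subsection{Motivation and main result}

We consider three measurement models. In each of them a patch has $d$ pixels, and the same random $m\times d$ matrix $\BA$ is applied to every patch.

\paragraph{Model I (local Gaussian measurements).} The patches are arbitrary $d$-element sets covering $\{1,\dots,n\}$. The entries of $\BA$ are independent $\CN(0,1)$.

\paragraph{Model II (diffraction patterns on an arbitrary scan).} The patches are squares in arbitrary positions covering an image, and $m=Ld$. There are two versions.
\begin{itemize}
\item \emph{One probe.} Each pixel is divided into $\sqrt L\times\sqrt L$ cells, on which the probe takes independent $\CN(0,1/L)$ values. At each position we record the squared moduli of the discrete Fourier transform (DFT) of the illuminated patch. Illumination finer than the pixels of the object is used experimentally in \cite{Lev}.
\item \emph{Several probes.} At each position we record $L$ patterns, made by $L$ probes with independent $\CN(0,1)$ values on the pixels.
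\end{itemize}

\paragraph{Model III (raster scan with one pattern per position).} The image is periodic and consists of $N\times N$ blocks of $b\times b$ pixels. A square window of side $Rb$, where $R+1<N$, moves over it with integer stride $b/\sqrt L$, where $L$ is a perfect square. At each position we record one DFT, without oversampling. There are $L$ probes with independent $\CN(0,1)$ pixel values, and the position modulo $b$ decides which one is used. The $L$ windows with corner in block $j\in\Z_N^2$ are grouped into the patch $P_j=bj+[0,(R+1)b)^2$. Each pattern has half as many intensities as its window has real unknowns, so recovery depends on the overlap. In this model we require $\bx$ to be \emph{$\kappa$-balanced}: its norms on any two blocks of one patch differ by at most a factor $\kappa$.

\medskip
Fix a $C^\infty$ function $h:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The loss of patch $j$ is
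\begin{equation}\label{eq:local}
\ell_j(\bz)=\frac1{2m}\sum_{k=1}^m\big(|\ba_{jk}^*\bz|^2-y_{jk}\big)^2\,
h\!\left(\frac{|\ba_{jk}^*\bz|^2+y_{jk}}{\beta\,(\|\bz_{P_j}\|^2+\|\by_j\|_1/m)}\right).
\end{equation}
This is a complex version of the loss in \cite{LCW}, with its two activations merged into one. It is smooth when $\by_j\ne0$. When $\by_j=0$ it is homogeneous of degree four, and setting it to zero at $\bz_{P_j}=0$ makes it $C^2$.

Adding up the $\ell_j$ does not give a benign loss, as Theorem~\ref{thm:lower} will show. We first apply a second, concave activation:
\begin{equation}\label{eq:loss}
f_0(\bz)=\sum_{j=1}^J\ell_j(\bz)^\gamma,\qquad
f(\bz)=\sum_{j=1}^J\Big(\sum_{j'=1}^Jw_{jj'}\,\ell_{j'}(\bz)\Big)^{\gamma},\qquad 0<\gamma<\tfrac12 .
\end{equation}
Here $w_{jj}=1$, and the other weights are small and positive. They remove the cusps of $f_0$, so that $f$ is $C^2$ wherever it is positive. For $j\ne j'$ we set
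\[
w_{jj'}^\gamma=\eta/J\quad\text{in Models I and II},\qquad
w_{jj'}^\gamma=\tfrac{\eta}{16}\,|j-j'|_\infty^{-3}\quad\text{in Model III},
\]
where $|\cdot|_\infty$ is the sup-distance on $\Z_N^2$. In both cases
\begin{equation}\label{eq:weights}
w_{jj}=1,\qquad w_{jj'}\ge0,\qquad \sum_{j:\,j\ne j'}w_{jj'}^\gamma\le\eta\quad\text{for every }j'.
\end{equation}

Call $\bx$ \emph{connected} if the patches on which it is nonzero form a connected graph, two patches being adjacent when $\bx$ is nonzero on their intersection. This condition is necessary for \eqref{eq:problem} to determine $\bx$ up to a global phase.

\begin{theorem}[Main result]\label{thm:main}
Fix $\gamma\in(0,1/2)$, and in Model III fix $\kappa\ge1$. There are positive constants $\beta,\eta,R,C,c$, depending only on these parameters and on $h$, with the following property. Assume $m\ge Cd$ in Model I and $L\ge C\log^2(2d)$ in Models II and III. Then, with probability at least $1-e^{-cm}$ or $1-e^{-cL}$ respectively, the following hold simultaneously for all $n$, all scans of the model and all $\bx\ne0$ (all $\kappa$-balanced $\bx\neq 0$ in Model III).
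\begin{enumerate}
\item[(i)] $f(\bz)=0$ if and only if $\bz$ solves \eqref{eq:problem}. For connected $\bx$ this means $\bz=q\bx$ with $|q|=1$.
\item[(ii)] $f$ has no spurious local minima. At every critical point with $f(\bz)>0$,
\[
\lambda_{\min}\big(\nabla^2f(\bz)\big)\le-\frac{\gamma(1-2\gamma)}{32}\cdot\frac{f(\bz)}{\|\bx\|^2}.
\]
\item[(iii)] In Models I and II, every local minimizer of $f_0$ also solves \eqref{eq:problem}.
\end{enumerate}
\end{theorem}

If each pixel lies in a bounded number of patches, Model I uses $O(n)$ equations, which is the optimal order, and Model II uses $O(n\log^2d)$. Model III uses $R^2Ln=O(n\log^2d)$. In Models I and II the signal may have zeros, holes and any dynamic range, and no constant depends on how well the scan is connected. The case $J=1$ of Model II is the coded diffraction model. There we obtain width one and all signals at once, though with more masks than \cite{CJWX}, and with Gaussian rather than bounded ones.

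Theorem~\ref{thm:lower} shows that the construction is optimal in two senses. Part (iii) fails for every $\gamma>1/2$. Also, the loss $f^{1/\gamma}$ has the same minimizers as $f$ and grows quadratically around them, and for $\gamma$ near $1/2$ its condition number is nearly the smallest that any benign loss can have.

\subsection{An illustration}

The following heuristic explains the exponent. Arrange $J$ patches in a loop, and let $\bz$ equal $\bx$ times a phase that turns once around the loop. If the turn is spread evenly, each $\ell_j$ is of order $J^{-2}$ and $f_0$ is of order $J^{1-2\gamma}$. Undoing the turn requires passing through a state in which some patch is badly fitted, at a cost of order one. For $\gamma>1/2$ this is a barrier, while for $\gamma<1/2$ it pays to concentrate the turn. Theorem~\ref{thm:main} says that no other trap remains, whether it comes from vortices, from wrong amplitudes or from sampling fluctuations.

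Several ingredients have precedents in synchronization, where the unknowns lie on a circle or sphere and their pairwise differences are observed. Twisted states on a ring are classical \cite{WSG,Mar}. Reshaping the pairwise cost in order to destabilize them appears in \cite{SS,TAV,MT}. Testing a Hessian against tangential projections of constant vectors is the method of \cite{MTG,MB}, where it requires a sphere of dimension at least two. On the circle these vector fields generate a stochastic flow that contracts distances in moments of order less than one; see \cite{Bax} for such flows. Our main new step is the identity \eqref{eq:identity}. It extends that contraction to the phase retrieval loss of a whole window, with unknown amplitudes, and leaves enough slack to absorb the sampling error.

\subsection{Organization and notation}

Section~\ref{sec:landscape} states three theorems on the landscape and deduces Theorem~\ref{thm:main}. They are proved in Section~\ref{sec:proofs} from four lemmas, whose proofs occupy Section~\ref{sec:lemmas}. Section~\ref{sec:conclusion} lists what remains open.

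We view $\C^n$ as a real Euclidean space and write $\langle a,b\rangle=\re(\bar ab)$ for $a,b\in\C$. The first two real derivatives of $\phi$ are $D\phi$ and $D^2\phi$. The DFT has entries of modulus one. For a set $W$ of pixels, $\bz_W$ is the restriction of $\bz$ to $W$, extended by zero when needed, and
\[
\tau_W=\min_{|q|=1}\|\bz_W-q\bx_W\|,\qquad
\Sigma_W=\|\bz_W\|^2+\|\bx_W\|^2,\qquad
\cE_W=\Sigma_W\tau_W^2 .
\]
All three are nondecreasing in $W$, and $\tau_W^2\le\Sigma_W$. In the proofs, $C$ and $c$ denote positive constants that may vary between occurrences. They depend only on $h$ and on the parameters shown as subscripts.

\section{Geometric landscape of the new function}\label{sec:landscape}

Instead of dividing $\C^n$ into regions, we prove one differential inequality valid everywhere. Fix $\bx$ and $\bz$. For each pixel $r$ let $s_r=z_r/|z_r|$, with $s_r=1$ if $z_r=0$. For $v\in\C$ define $\BX^v\in\C^n$ by
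\begin{equation}\label{eq:fields}
X_r^v=\ii s_r\im(\bar s_rvx_r)=\tfrac12\big(vx_r-\bar v\,\bar x_rs_r^2\big).
\end{equation}
Thus $X_r^v$ is the component of $vx_r$ perpendicular to $z_r$. It is real-linear in $v$, and
\begin{equation}\label{eq:fieldfacts}
\langle z_r,X_r^v\rangle=0,\qquad |X_r^1|^2+|X_r^{\ii}|^2=|x_r|^2 .
\end{equation}
For a real function $\phi$ that is $C^2$ near $\bz$, put
\[
\partial_v\phi=D\phi(\bz)[\BX^v],\qquad
\cL\phi=\frac12\sum_{v\in\{1,\ii\}}D^2\phi(\bz)[\BX^v,\BX^v]-\frac12D\phi(\bz)[\bz].
\]
Sums over $v$ will always run over $\{1,\ii\}$. We have
\begin{equation}\label{eq:rules}
\cL(\phi\psi)=\phi\cL\psi+\psi\cL\phi+\sum_v\partial_v\phi\,\partial_v\psi,\qquad
\cL\,g(\phi)=g'(\phi)\cL\phi+\tfrac12g''(\phi)\sum_v(\partial_v\phi)^2,
\end{equation}
and $\cL Q=\sum_vQ(\BX^v)-Q(\bz)$ for a quadratic form $Q$. Since $X_r^v$ depends only on $x_r$ and $z_r$, the same operator serves all patches at once.

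We next describe the measurements in deterministic terms. Let $\BA$ be the matrix of a patch $P$, with rows $\ba_k^*$. Each row is assigned a \emph{window} $W_k\subset P$ containing its support, and the \emph{core} of the patch is $P^\circ=\bigcap_kW_k$. In Models I and II, $W_k=P^\circ=P$. In Model III, $W_k$ is the illuminated square. We call $\BA$ \emph{$\delta$-regular} if
\begin{enumerate}
\item[(R1)] $\|\frac1m\BA^*\BA-\bm\Pi\|\le\delta$, where $\bm\Pi$ is diagonal and $\Pi_{rr}=\frac1m\#\{k:r\in W_k\}$;
\item[(R2)] $\big|\frac1m\sum_k\big(e^{\ii\re(\ba_k^*\bu)}-e^{-\|\bu_{W_k}\|^2/4}\big)\big|\le\delta$ whenever $\|\bu\|\le1/\delta$.
\end{enumerate}
Condition (R2) says that in every direction the rows have nearly the characteristic function of Gaussian vectors on their windows.

\begin{theorem}\label{thm:det}
For each $\gamma\in(0,1/2)$ there are $\eta,\theta\in(0,1/2]$, and then for each $K\ge1$ there are $\beta,\delta>0$, such that the following holds. Suppose that the weights satisfy \eqref{eq:weights}, and that there are sets $B_j\subset P_j^\circ$ such that for every $j$:
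\begin{enumerate}
\item[(H1)] the matrix of $P_j$ is $\delta$-regular;
\item[(H2)] $\|\bx_{P_j\setminus B_j}\|\le\theta\|\bx_{P_j}\|$;
\item[(H3)] $\sum_{j'}w_{jj'}\cE_{P_{j'}}\le K\sum_{j'}w_{jj'}\cE_{B_{j'}}$ for all $\bz$.
\end{enumerate}
Write $\tilde\ell_j=\sum_{j'}w_{jj'}\ell_{j'}$, so that $f=\sum_j\tilde\ell_j^{\,\gamma}$. Then $f(\bz)=0$ if and only if $\tau_{P_j}=0$ for all $j$. Moreover, at every $\bz\in\C^n$,
\begin{equation}\label{eq:super}
\sum_{j:\,\tilde\ell_j(\bz)>0}\cL\big(\tilde\ell_j^{\,\gamma}\big)\le-\frac{\gamma(1-2\gamma)}{64}\,f(\bz).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:random}
In the setting of Theorem~\ref{thm:main}, the constants can be chosen so that, with the stated probability, the hypotheses of Theorem~\ref{thm:det} hold for all the scans and signals considered there. In Models I and II they hold for all weights satisfying \eqref{eq:weights}.
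\end{theorem}

The third theorem is the converse, and it makes no assumption on the measurement vectors. Call a scan a \emph{loop} if its patches are indexed by $\Z_J$ and each pixel lies either in one patch or in two consecutive patches.

\begin{theorem}\label{thm:lower}
Consider a loop and a signal with $\|\bx_{P_j\cap P_{j+1}}\|\ge2$ and $\|\bx_{P_j}\|\le M$ for all $j$. Write $\tau_j=\tau_{P_j}$ and $\Omega=\{\bz:\max_j\tau_j\le1\}$. A continuous function $g:\C^n\to\R$ has a local minimizer $\bz^\star$ with $g(\bz^\star)>g(\bx)$ in each of the following cases.
\begin{enumerate}
\item[(a)] On $\Omega$ we have $\sum_j\psi_-(\tau_j)\le g\le\sum_j\psi_+(\tau_j)$, where $\psi_\pm$ are nondecreasing and vanish exactly at $0$, $\psi_+(t)=o(t)$ as $t\to0$, and $J\ge J_0(\psi_\pm,M)$.
\item[(b)] On $\Omega$ we have $\mu\sum_j\tau_j^2\le g\le\Lambda\sum_j\tau_j^2$, where $0<\mu\le\Lambda$ and $\Lambda/\mu<J/(2\pi M)^2$.
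\end{enumerate}
Moreover, for every $|q|=1$ there is a patch with $\|\bz^\star_{P_j}-q\bx_{P_j}\|\ge\|\bx_{P_j}\|$.
\end{theorem}

By compactness, case (a) includes every loss $\sum_j\phi(\bz_{P_j},\bx_{P_j})$ in which $\phi\ge0$ is a fixed $C^1$ function vanishing exactly when its arguments agree up to phase. In Models I and II, Lemmas~\ref{lem:window}(a) and~\ref{lem:transfer} show that $\ell_j$ is comparable to $\tau_j^2$ on $\Omega$, with constants depending only on $M$. Hence case (a) also includes $\sum_j\ell_j^\gamma$ for every $\gamma>1/2$.

We call the best ratio $\Lambda/\mu$ in (b) the \emph{condition number} of $g$. By (b), it is at least of order $J$ for any benign loss, whatever its form. On the other hand, subadditivity of $t^\gamma$, \eqref{eq:weights} and H\"older's inequality give
\[
\sum_j\ell_j\le f^{1/\gamma}\le(1+\eta)^{1/\gamma}J^{1/\gamma-1}\sum_j\ell_j .
\]
For $\gamma=1/(2+\epsilon)$, the benign loss $f^{1/\gamma}$ therefore has condition number $O(J^{1+\epsilon})$.

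\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:random} we may apply Theorem~\ref{thm:det}. A solution of \eqref{eq:problem} has $f=0$. Conversely, if $f(\bz)=0$, then $\bz_{P_j}=q_j\bx_{P_j}$ with $|q_j|=1$, so $\bz$ is a solution. Adjacent patches have the same $q_j$, and (i) follows.

If $f(\bz)>0$, all the $\tilde\ell_j(\bz)$ are positive, and the left side of \eqref{eq:super} is $\cL f$. At a critical point, \eqref{eq:fieldfacts} gives $2\cL f\ge\lambda_{\min}(\nabla^2f)\|\bx\|^2$. This proves (ii).

For (iii), take $w_{jj'}=0$ for $j\neq j'$ and suppose $f_0(\bz)>0$. For $v\in\{1,\ii\}$ define a curve through $\bz$ by
\[
z_r^v(t)=\begin{cases}
z_r\exp\big(\ii t\im(vx_r/z_r)\big)&\text{if }|z_r|=|x_r|>0,\\
z_r+tX_r^v-t^2z_r/4&\text{otherwise.}
\end{cases}
\]
At $t=0$ its velocity is $\BX^v$, and the accelerations of the two curves add up to $-\bz$. If $\ell_j(\bz)=0$, then $\bz_{P_j}=q\bx_{P_j}$ with $|q|=1$, by \eqref{eq:close} below. Each curve multiplies this patch by a single phase, so $\ell_j$ stays zero. Thus $t\mapsto f_0(\bz^v(t))$ is $C^2$ near $0$, and the two second derivatives at $0$ add up to twice the left side of \eqref{eq:super}. One of them is negative, so $\bz$ is not a local minimizer.
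\end{proof}

\section{Proofs for Section~\ref{sec:landscape}}\label{sec:proofs}

\subsection{Technical lemmas}

For a standard complex Gaussian vector $\ba$ supported on $W$, the expected loss is
\[
G_W=\tfrac12\E\big(|\ba^*\bz|^2-|\ba^*\bx|^2\big)^2
=\|\bx_W\|^2\|\bz_W\|^2-|\bx_W^*\bz_W|^2+\big(\|\bz_W\|^2-\|\bx_W\|^2\big)^2 .
\]
When $\bx_W\ne0$, let $v_W$ be the point of the closed unit disc nearest to $\bx_W^*\bz_W/\|\bx_W\|^2$.

\begin{lemma}\label{lem:window}
For all $W$, $\bx$ and $\bz$:
\begin{enumerate}
\item[(a)] $\frac14\cE_W\le G_W\le2\cE_W$;
\item[(b)] if $\bx_W\neq0$ and $v=v_W$, then $\cL G_W+\partial_vG_W\le-\frac14(1+3|v|^2)G_W$;
\item[(c)] if $\|\bz_W\|\ge2\|\bx_W\|$, then $\cL G_W+\partial_vG_W\le-G_W$ for all $|v|\le1$;
\item[(d)] $|\cL G_W|\le CG_W$, and $|\partial_vG_W|\le C|v|G_W$ for all $v$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:transfer}
For each $\epsilon>0$ there are $\beta,\delta>0$ with the following property. Let $P$ be a patch with a $\delta$-regular matrix and loss $\ell$, and put $\bar G=\frac1m\sum_kG_{W_k}$. Then for all $\bx$ with $\|\bx_{P\setminus P^\circ}\|\le\frac12\|\bx_P\|$ and all $\bz$,
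\[
|\ell-\bar G|+\sum_v|\partial_v(\ell-\bar G)|+|\cL(\ell-\bar G)|\le\epsilon\,\cE_P .
\]
\end{lemma}

\begin{lemma}\label{lem:iid}
Let $\delta\in(0,1)$ and $m\ge C_\delta d$. An $m\times d$ matrix with independent $\CN(0,1)$ entries is $\delta$-regular with probability at least $1-e^{-c_\delta m}$.
\end{lemma}

\begin{lemma}\label{lem:probe}
Let the columns of $\BA$ be $\BH_r\bg_r$, $r=1,\dots,d$, where the $\bg_r\sim\CN(0,\bm I_L)$ are independent. Assume that the deterministic matrices $\BH_r\in\C^{m\times L}$ have mutually orthogonal ranges, that $\|\BH_r\|^2\le m/L$, and that row $k$ of $\BH_r$ has norm $1$ if $r\in W_k$ and norm $0$ otherwise. If $\delta\in(0,1)$ and $L\ge C_\delta\log^2(2d)$, then $\BA$ is $\delta$-regular with probability at least $1-e^{-c_\delta L}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:det}}

Put $c_0=(1-2\gamma)/4$. For $|v|\le1$ define the linear operator
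\[
\cM_v\phi=\cL\phi+\partial_v\phi+\frac{|v|^2}{2(1-\gamma)}\,\phi .
\]
If $\phi(\bz)>0$, then \eqref{eq:rules} and completion of the square give, for every such $v$,
\begin{equation}\label{eq:power}
\cL(\phi^\gamma)=\gamma\phi^{\gamma-1}\Big(\cL\phi-\frac{1-\gamma}{2\phi}\big((\partial_1\phi)^2+(\partial_\ii\phi)^2\big)\Big)\le\gamma\phi^{\gamma-1}\cM_v\phi .
\end{equation}
The gain from concavity is that $v$ may be chosen separately for each patch.

\paragraph{One window.} The expression $\frac14(1+3|v|^2)-\frac{|v|^2}{2(1-\gamma)}$ is affine in $|v|^2\in[0,1]$. Its endpoint values $\frac14$ and $\frac{1-2\gamma}{2(1-\gamma)}$ are both at least $c_0$. Hence, in the situations of Lemma~\ref{lem:window}(b) and (c),
\begin{equation}\label{eq:onewindow}
\cM_vG_W\le-c_0G_W .
\end{equation}
By Lemma~\ref{lem:window}(d), for all $v,v'$ in the unit disc,
\begin{equation}\label{eq:crude}
|\cM_vG_W|\le CG_W,\qquad |\cM_vG_W-\cM_{v'}G_W|\le C|v-v'|G_W .
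\end{equation}

\paragraph{One patch.} Let $v_j=0$ if $\bx_{P_j}=0$. Otherwise $\bx_{B_j}\ne0$ by (H2), and we let $v_j=v_{B_j}$. Consider any $W$ with $B_j\subset W\subset P_j$. If $\|\bz_W\|\ge2\|\bx_W\|$, then \eqref{eq:onewindow} holds with $v=v_j$. If not, rescale so that $\|\bx_W\|=1$ and $\|\bz_W\|<2$. Then (H2) gives $\|\bx_{B_j}\|^2\ge1-\theta^2$ and $\|\bx_{W\setminus B_j}\|\le2\theta$. Since projection onto the disc is $1$-Lipschitz,
\[
|v_j-v_W|\le\left|\frac{\bx_{B_j}^*\bz_{B_j}}{\|\bx_{B_j}\|^2}-\bx_W^*\bz_W\right|\le\frac{2\theta^2}{1-\theta^2}+4\theta\le6\theta .
\]
Choose $\theta$ to be a small multiple of $c_0$. By \eqref{eq:onewindow} and \eqref{eq:crude}, $\cM_{v_j}G_W\le-\frac{c_0}2G_W$ in both cases. Let $\bar G_j$ be the average of $G_{W_k}$ over the rows of patch $j$. Then
\begin{equation}\label{eq:onepatch}
\cM_{v_j}\bar G_j\le-\tfrac{c_0}2\,\bar G_j .
\end{equation}

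\paragraph{The sampling error.} Put $O_j=\sum_{j'\ne j}w_{jj'}\bar G_{j'}$ and $\tilde G_j=\bar G_j+O_j$. By \eqref{eq:crude} and \eqref{eq:onepatch},
\[
\cM_{v_j}\tilde G_j\le-\tfrac{c_0}2\tilde G_j+C_1O_j
\]
for an absolute constant $C_1$. Monotonicity of $\cE$ and Lemma~\ref{lem:window}(a) give $\cE_{B_j}\le4\bar G_j$ and $\bar G_j\le2\cE_{P_j}$. Together with (H3), this yields
\begin{equation}\label{eq:equiv}
\tfrac12\tilde G_j\le\sum_{j'}w_{jj'}\cE_{P_{j'}}\le4K\tilde G_j .
\end{equation}
Take $\beta$ and $\delta$ from Lemma~\ref{lem:transfer} with $\epsilon=c_0/(16K)$. Then
\begin{equation}\label{eq:close}
|\tilde\ell_j-\tilde G_j|\le\tfrac{c_0}4\tilde G_j,\qquad
|\cM_{v_j}(\tilde\ell_j-\tilde G_j)|\le\tfrac{c_0}4\tilde G_j .
\end{equation}
In particular $\frac12\tilde\ell_j\le\tilde G_j\le2\tilde\ell_j$. Combined with \eqref{eq:equiv}, this identifies the zeros of $f$. We also obtain
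\[
\cM_{v_j}\tilde\ell_j\le-\tfrac{c_0}8\tilde\ell_j+C_1O_j .
\]

\paragraph{Summation.} Suppose $\tilde\ell_j>0$. Since $O_j\le2\tilde\ell_j$, we have $\tilde\ell_j^{\,\gamma-1}O_j\le2O_j^\gamma$, and \eqref{eq:power} gives
\[
\cL(\tilde\ell_j^{\,\gamma})\le\gamma\big(-\tfrac{c_0}8\tilde\ell_j^{\,\gamma}+2C_1O_j^\gamma\big).
\]
By subadditivity of $t^\gamma$ and \eqref{eq:weights},
\[
\sum_jO_j^\gamma\le\sum_{j'}\bar G_{j'}^{\,\gamma}\sum_{j\ne j'}w_{jj'}^\gamma\le2\eta f .
\]
So the left side of \eqref{eq:super} is at most $\gamma(-c_0/8+4C_1\eta)f$. Choosing $\eta\le c_0/(64C_1)$ proves \eqref{eq:super}. Both $\theta$ and $\eta$ depend only on $\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:random}}

All patches share one matrix, so (H1) is a single event that does not involve the scan or the signal. In Model I it follows from Lemma~\ref{lem:iid}. The other models fit Lemma~\ref{lem:probe}, as follows.

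For one probe, $\BH_r$ is $L^{-1/2}$ times the submatrix of the $m\times m$ DFT whose columns belong to the cells of pixel $r$. For several probes, and in Model III, the rows of $\BA$ fall into $L$ groups of size $m/L$, one for each pattern. If window $l$ contains $r$, then column $l$ of $\BH_r$ is the DFT column for the position of $r$ in that window, placed in group $l$. Otherwise it is zero. In all these cases the nonzero columns of all the $\BH_r$ are mutually orthogonal and have squared norm $m/L$, and the rows have the required norms. Different pixels use different probe entries, so the $\bg_r$ are independent.

In Models I and II take $B_j=P_j$. Then (H2) is trivial, and (H3) holds with $K=1$ for any weights.

In Model III take $B_j=bj+[b,Rb)^2$, which lies in every window of $P_j$. The set $P_j\setminus B_j$ consists of $4R$ of the $(R+1)^2$ blocks of $P_j$. Thus $\|\bx_{P_j\setminus B_j}\|^2\le(4\kappa^2/R)\|\bx_{P_j}\|^2$, and (H2) holds for $R=\lceil4\kappa^2/\theta^2\rceil$.

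For (H3), write $j'\sim j$ when $|j-j'|_\infty\le1$. Then $P_j=\bigcup_{j'\sim j}B_{j'}$. Each intersection $B_j\cap B_{j'}$ contains a block, so
\[
\|\bx_{P_j}\|\le\kappa(R+1)\|\bx_{B_j\cap B_{j'}}\| .
\]
Let $q_{j'}$ attain $\tau_{B_{j'}}$, and let $t=\max_{j'\sim j}\tau_{B_{j'}}$ be attained at $j^\star$. The triangle inequality gives $|q_j-q_{j'}|\,\|\bx_{B_j\cap B_{j'}}\|\le2t$. Using the phase $q_j$ on all nine sets $B_{j'}$, we get $\tau_{P_j}\le C\kappa Rt$. Also
\[
\Sigma_{P_j}\le3\|\bx_{P_j}\|^2+2\tau_{P_j}^2\le C(\kappa R)^2\,\Sigma_{B_{j^\star}} .
\]
Therefore $\cE_{P_j}\le C(\kappa R)^4\sum_{j'\sim j}\cE_{B_{j'}}$. Moving the second index of a weight to a neighbour changes the weight by at most a factor $(16/\eta)^{1/\gamma}$. Hence (H3) holds with $K=C(\kappa R)^4(16/\eta)^{1/\gamma}$, which depends only on $\gamma$ and $\kappa$. This fixes $\beta$ and $\delta$, and then the constants in Lemma~\ref{lem:probe}. \qed

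\subsection{Proof of Theorem~\ref{thm:lower}}

In both cases we may assume $J>2\pi M$, and so $J>12$. The set $\Omega$ is compact. On $\Omega$ we have $\bx_{P_j}^*\bz_{P_j}\ne0$, since otherwise $\tau_j\ge\|\bx_{P_j}\|\ge2$. The phase $q_j(\bz)$ of this number is continuous on $\Omega$ and attains $\tau_j$. Restricting to $P_j\cap P_{j+1}$ shows that $2|q_j-q_{j+1}|\le\tau_j+\tau_{j+1}\le2$. Hence the winding number
\[
\nu(\bz)=\frac1{2\pi}\sum_{j\in\Z_J}\operatorname{Arg}\frac{q_{j+1}(\bz)}{q_j(\bz)}
\]
is continuous and integer valued on $\Omega$.

For each pixel $r$ choose a patch $j(r)$ containing it, and put $z_r^0=e^{2\pi\ii j(r)/J}x_r$. Then $\tau_j(\bz^0)\le2\pi M/J<1$. The phase $q_j(\bz^0)$ lies within angle $2\pi/J$ of $e^{2\pi\ii j/J}$, so $\nu(\bz^0)=1$. In case (a), $g(\bz^0)\le J\psi_+(2\pi M/J)<\psi_-(1)$ for large $J$. In case (b), $g(\bz^0)\le\Lambda(2\pi M)^2/J<\mu$. In either case $g(\bz^0)<g(\bz)$ for every $\bz$ with $\max_j\tau_j=1$.

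Let $\bz^\star$ minimize $g$ over the compact set $\{\bz\in\Omega:\nu(\bz)=1\}$. Then $\max_j\tau_j(\bz^\star)<1$, so $\bz^\star$ is an interior point of that set and a local minimizer of $g$. If all $\tau_j(\bz^\star)$ vanished, the $q_j$ would coincide and $\nu$ would be $0$. Hence $g(\bz^\star)>0=g(\bx)$.

Finally, since $\nu(\bz^\star)=1$, the $q_j(\bz^\star)$ do not lie in an open half circle. So for each $|q|=1$ some $j$ has $\langle q,q_j\rangle\le0$, and then $\|\bz^\star_{P_j}-q\bx_{P_j}\|\ge\|\bx_{P_j}\|$. \qed

\section{Proofs of technical lemmas}\label{sec:lemmas}

All quantities compared in Lemmas~\ref{lem:window} and~\ref{lem:transfer} are homogeneous of degree four in $(\bx,\bz)$, and they vanish when both vectors vanish on the set in question. We may therefore rescale freely.

\subsection{Proof of Lemma~\ref{lem:window}}

We drop the subscript $W$ and write $\alpha=\bx^*\bz$ and $T=\|\bz\|^2-\|\bx\|^2$.

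\paragraph{Part (a).} Since $\tau^2=\Sigma-2|\alpha|$,
\[
\tau^2(\Sigma+2|\alpha|)=T^2+4\big(\|\bx\|^2\|\bz\|^2-|\alpha|^2\big).
\]
The left side lies between $\cE$ and $2\cE$, and the right side lies between $G$ and $4G$.

\paragraph{Parts (b) and (c).} If $\bx=0$, then $\BX^v=0$ and $\cL G=-2G$, which gives (c). Otherwise take $\|\bx\|=1$, so that $G=1-|\alpha|^2+T+T^2$ and $|\alpha|^2\le1+T$. By \eqref{eq:fieldfacts} and \eqref{eq:rules},
\[
\partial_vT=0,\qquad \cL T=-T,\qquad \cL(T^2)=-2T^2 .
\]
Put $\omega=\sum_r\bar x_r^2s_r^2$. By \eqref{eq:fields}, $\bx^*\BX^v=\frac12(v-\bar v\omega)$, and therefore
\[
\cL|\alpha|^2=\tfrac12(1+|\omega|^2)-|\alpha|^2,\qquad
\partial_v|\alpha|^2=\re(\bar\alpha v)-\re(\bar\alpha\bar v\omega).
\]
Adding these contributions gives, for every $v\in\C$,
\begin{equation}\label{eq:identity}
\cL G+\partial_vG=-G-T^2+\tfrac12|1-\bar\alpha v|^2-\tfrac12|\omega-\alpha v|^2 .
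\end{equation}
We discard the last term.

If $|\alpha|\le1$, then $v_W=\alpha$. With $\lambda=1-|\alpha|^2$ we have $G=\lambda+T+T^2$, so
\[
\tfrac34\lambda G+T^2-\tfrac12\lambda^2\ge\tfrac14\lambda^2+\tfrac34\lambda T+T^2\ge0 .
\]
Thus \eqref{eq:identity} at $v=v_W$ is at most $-(1-\frac34\lambda)G=-\frac14(1+3|v_W|^2)G$. If $|\alpha|>1$, then $v_W=\alpha/|\alpha|$ and $|1-\bar\alpha v_W|=|\alpha|-1\le T$, so \eqref{eq:identity} is at most $-G$. This proves (b).

In (c) we have $T\ge3$, and $\frac12|1-\bar\alpha v|^2\le1+|\alpha|^2\le2+T\le T^2$ for all $|v|\le1$.

\paragraph{Part (d).} Now take $\Sigma=1$, so that $\tau\le1$. Let $q$ attain $\tau$, and put $p_v=\frac12(v-\bar vq^2)$ for $v\in\{1,\ii\}$. Then $\langle q,p_v\rangle=0$ and $\sum_v|p_v|^2=1$. Writing $x_r=|x_r|\chi_r$ with $|\chi_r|=1$, we have
\[
|X_r^v-p_vx_r|=\tfrac12|x_r|\,|q^2\chi_r^2-s_r^2|\le\big|qx_r-|x_r|s_r\big|\le2|z_r-qx_r| .
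\]
Hence we can write
\[
\bz=q\bx+\tau\BD_0,\qquad \BX^v=p_v\bx+\tau\BD_v,
\]
where $\BU=[\bx,\BD_0,\BD_1,\BD_\ii]$ satisfies $\|\BU\|_F^2\le10$. (If $\tau=0$, take the last three columns to be zero.)

For any vector $\ba$ put
\[
\bxi=\ba^*\BU=(\xi_x,\xi_0,\xi_1,\xi_\ii),\qquad \zeta=\ba^*\bz=q\xi_x+\tau\xi_0,
\]
and regard the residual $e=|\ba^*\bz|^2-|\ba^*\bx|^2$ as a function of $\bz$. Using the two properties of $p_v$, we find
\begin{equation}\label{eq:residual}
\begin{gathered}
e=\tau\langle\zeta+q\xi_x,\xi_0\rangle,\qquad
\partial_ve=2\tau\big(\langle\xi_0,p_v\xi_x\rangle+\langle\zeta,\xi_v\rangle\big),\\
\cL e=-e+\sum_v\big(2\tau\langle p_v\xi_x,\xi_v\rangle+\tau^2|\xi_v|^2\big).
\end{gathered}
\end{equation}
Each of these is $\tau$ times a real quadratic form in $\bxi$ with bounded coefficients. By \eqref{eq:rules}, for each $\cD\in\{\mathrm{id},\partial_1,\partial_\ii,\cL\}$,
\begin{equation}\label{eq:quartic}
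\cD(e^2)=\tau^2Q_{\cD}(\bxi),
\end{equation}
where $Q_\cD$ is a real quartic form that does not depend on $\ba$ and whose coefficients are bounded by an absolute constant. Averaging over a Gaussian $\ba$ gives $|\cD G|\le C\tau^2=C\cE$. Part (a) and the real-linearity of $\partial_v$ in $v$ finish the proof. \qed

\subsection{Proof of Lemma~\ref{lem:transfer}}

Take $\Sigma_P=1$, $\beta\geq1$ and $\delta\le1/4$, and use the notation of the preceding proof with $W=P$. Let $\sigma=\|\bz\|^2+\|\by\|_1/m$. The matrix $\bm\Pi$ equals the identity on the core, so (R1) gives $\frac12\|\bx\|^2\le\|\by\|_1/m\le2\|\bx\|^2$. Hence
\[
\tfrac12\le\sigma\le2,\qquad\partial_v\sigma=0,\qquad|\cL\sigma|\le1 .
\]

\paragraph{One measurement.} Put $\rho^2=|\zeta|^2+|\xi_x|^2$, and let $H=h(\rho^2/(\beta\sigma))$ be the activation. We claim that
\begin{equation}\label{eq:tamed}
|\cD(e^2H)|\le C\beta\tau^2\|\bxi\|^2\qquad\text{for }\cD\in\{\mathrm{id},\partial_1,\partial_\ii,\cL\}.
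\end{equation}
Write $u=\tau\|\bxi\|$. By the definition of $e$ and by \eqref{eq:residual},
\[
|e|\le\rho^2,\qquad |e|+|\partial_ve|\le C\rho u,\qquad|\cL e|\le C(\rho u+u^2).
\]
If $\rho=0$, then $e=\partial_ve=0$ and the left side of \eqref{eq:tamed} vanishes. Otherwise let $\Gamma=1+u/\rho$, so that $|e|\Gamma\le C\rho u$ and $|\cL e|\le C\rho u\Gamma$.

The functions $\rho^2$ and $e$ of $\bz$ differ by a constant. Moreover $H$ is a function of $\log\rho^2-\log(\beta\sigma)$ whose first two derivatives are bounded independently of $\beta$. By \eqref{eq:rules}, $|\partial_vH|\le C\Gamma$ and $|\cL H|\le C\Gamma^2$. The product rule now gives $|\cD(e^2H)|\le C\rho^2u^2$. Since $H$ vanishes near $\bz$ when $\rho^2>4\beta$, \eqref{eq:tamed} follows.

\paragraph{Averaging.} Let $\bxi_k=\ba_k^*\BU$. Let $\tilde\bxi=\tilde\ba^*\BU$, where $\tilde\ba$ is a standard complex Gaussian vector on $W_k$ for a uniformly random $k$. Then $\E\|\tilde\bxi\|^6\le C$, and $2\cD\bar G=\tau^2\E Q_\cD(\tilde\bxi)$ by \eqref{eq:quartic}.

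A smooth compactly supported function on $\C^4$ can be written as $\varphi(\bxi)=\int\hat\varphi(\bt)e^{\ii\re(\bxi\bt)}d\bt$. Apply (R2) with $\bu=\BU\bt$ when $\|\bt\|\le1/(4\delta)$, and use the trivial bound $2\le8\delta\|\bt\|$ otherwise. This gives
\begin{equation}\label{eq:fourier}
\Big|\frac1m\sum_k\varphi(\bxi_k)-\E\varphi(\tilde\bxi)\Big|\le\delta\int(1+8\|\bt\|)\,|\hat\varphi(\bt)|\,d\bt .
\end{equation}

Let $\psi(\bxi)=h(16\|\bxi\|^2/\beta)$. Where $\psi\ne0$ we have $\rho^2\le3\|\bxi\|^2<\beta\sigma$, so $H=1$ near $\bz$. Thus $\psi\,\cD(e^2H)=\tau^2\psi Q_\cD$. Splitting each term of $\cD\ell$ according to $1=\psi+(1-\psi)$ and using \eqref{eq:tamed}, we obtain
\[
2|\cD(\ell-\bar G)|\le\tau^2\Big\{\Big|\frac1m\sum_k(\psi Q_\cD)(\bxi_k)-\E\psi Q_\cD\Big|
+\E(1-\psi)|Q_\cD|+\frac{C\beta}m\sum_k(1-\psi(\bxi_k))\|\bxi_k\|^2\Big\}.
\]
The first term in braces is at most $C_\beta\delta$ by \eqref{eq:fourier}, because $Q_\cD$ ranges over a bounded subset of a finite-dimensional space. The second is at most $C/\beta$, because $1-\psi$ is supported in $\{\|\bxi\|^2\ge\beta/16\}$ and the sixth moment is bounded. For the third, (R1) gives $\frac1m\sum_k\|\bxi_k\|^2\le\E\|\tilde\bxi\|^2+10\delta$. Combining this with \eqref{eq:fourier} for $\varphi=\psi\|\bxi\|^2$ yields
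\[
\frac1m\sum_k(1-\psi(\bxi_k))\|\bxi_k\|^2\le\E(1-\psi)\|\tilde\bxi\|^2+C_\beta\delta\le C\beta^{-2}+C_\beta\delta .
\]
Altogether $|\cD(\ell-\bar G)|\le(C/\beta+C_\beta\delta)\,\cE_P$. Choose $\beta$ large and then $\delta$ small. \qed

\subsection{Proof of Lemma~\ref{lem:iid}}

Condition (R1) follows from Lemma~\ref{lem:aux}(a). Let $\Phi(\bu)$ be the average inside the absolute value in (R2). On the event (R1) we have $\|\BA\|\le2\sqrt m$, so $\Phi$ is $3$-Lipschitz. For fixed $\bu$ it is an average of independent, centred, bounded variables. By Lemma~\ref{lem:aux}(b), $|\Phi(\bu)|>\delta/2$ has probability at most $4e^{-cm\delta^2}$. The ball of radius $1/\delta$ in $\C^d$ has a $(\delta/6)$-net with at most $(C/\delta^2)^{2d}$ points. A union bound over this net proves (R2). \qed

\subsection{Proof of Lemma~\ref{lem:probe}}

By orthogonality, $\frac1m\BA^*\BA$ is diagonal with entries $\|\BH_r\bg_r\|^2/m$. Each entry is a combination of independent standard exponential variables, with weights in $[0,1/L]$ that sum to $\Pi_{rr}\le1$. Lemma~\ref{lem:aux}(c) and a union bound over $r$ give (R1).

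As in the preceding proof, $\Phi$ is then $3$-Lipschitz. Let $\mathcal G$ be the set of $\bu$ with $\|\bu\|\le1/\delta$ whose entries have real and imaginary parts in $\frac{\delta}{10\sqrt d}\Z$. Rounding towards zero changes $\Phi$ by less than $\delta/2$, so it suffices to prove $|\Phi|\le\delta/2$ on $\mathcal G$. A direct union bound fails, because $\Phi(\bu)$ concentrates poorly when $\bu$ has large entries. Instead we reveal the entries of $\bu$ in order of size.

\paragraph{A family of increments.} For $\bu',\bu''\in\mathcal G$ with disjoint supports and $S\subset\{1,\dots,d\}$, define
\[
Y(\bu',\bu'',S)=\frac1m\sum_{k:\,W_k\cap S=\emptyset}e^{\ii\re(\ba_k^*\bu')}\Big(e^{\ii\re(\ba_k^*\bu'')}-e^{-\|\bu''_{W_k}\|^2/4}\Big).
\]
Condition on the $\bg_r$ with $r$ outside the support of $\bu''$. Then $Y$ has mean zero, since $\ba_k^*\bu''\sim\CN(0,\|\bu''_{W_k}\|^2)$. For any vectors $\bg_r'$ we have
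\[
\Big\|\sum_ru_r''\BH_r\bg_r'\Big\|^2\le\frac mL\|\bu''\|_\infty^2\sum_r\|\bg_r'\|^2 .
\]
So $Y$ is Lipschitz in the remaining $\bg_r$ with constant $\|\bu''\|_\infty/\sqrt L$, and Lemma~\ref{lem:aux}(d) applies.

Call $p=|\operatorname{supp}\bu'|+|\operatorname{supp}\bu''|+|S|$ the size of the triple. An entry of a vector in $\mathcal G$ takes at most $C_\delta d$ values, so there are at most $(C_\delta d^2)^p$ triples of size $p$. Let $t_0=\delta^2\sqrt L/10$. By a union bound over all $p\geq1$, with probability at least $1-e^{-t_0^2/2}$ every triple satisfies
\begin{equation}\label{eq:increments}
|Y(\bu',\bu'',S)|\le\frac{\|\bu''\|_\infty}{\sqrt L}\Big(C_\delta\sqrt{p\log(2d)}+t_0\Big).
\end{equation}
The rest of the proof is deterministic on this event.

\paragraph{Telescoping.} Fix $\bu\in\mathcal G$ and order its entries by decreasing modulus. For $0\le l\le l_*=\lceil\log_2(d+1)\rceil$, let $I_l$ index the first $\min(2^l-1,d)$ entries. For $l\geq1$ put $\bu^l=\bu_{I_l\setminus I_{l-1}}$ and $\mu_l=\|\bu^l\|_\infty$. For $l\ge2$ we have $2^{l-2}\mu_l^2\le\|\bu^{l-1}\|^2$, so
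\begin{equation}\label{eq:levels}
\sum_l2^l\mu_l^2\le6\|\bu\|^2\le6/\delta^2 .
\end{equation}
Define
\[
\Phi_l=\frac1m\sum_ke^{\ii\re(\ba_k^*\bu_{I_l})}\,e^{-\|\bu_{W_k\setminus I_l}\|^2/4},
\]
so that $\Phi(\bu)=\Phi_{l_*}-\Phi_0$.

Let $S_l$ be an auxiliary random set that contains each $r\notin I_l$ independently with probability $1-e^{-|u_r|^2/4}$. Then $\E|S_l|\le\delta^{-2}$, and the factor $e^{-\|\bu_{W_k\setminus I_l}\|^2/4}$ is exactly the probability that $S_l$ misses $W_k$. Consequently
\[
\Phi_l-\Phi_{l-1}=\E_{S_l}\,Y(\bu_{I_{l-1}},\bu^l,S_l).
\]
This triple has size at most $2^l+|S_l|$. By \eqref{eq:increments} and Jensen's inequality, followed by Cauchy--Schwarz and \eqref{eq:levels},
\[
|\Phi(\bu)|\le\sum_{l=1}^{l_*}\frac{\mu_l}{\sqrt L}\Big(C_\delta\sqrt{2^l\log(2d)}+t_0\Big)
\le\frac{C_\delta\log(2d)}{\sqrt L}+\frac{\sqrt6}{10}\,\delta .
\]
This is at most $\delta/2$ once $L\ge C_\delta\log^2(2d)$ with a large enough constant. \qed

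\section{Conclusion and outlook}\label{sec:conclusion}

A benign loss for local quadratic equations can be built from two activations. The one introduced in \cite{LCW} controls heavy tails inside a patch. A power $\gamma<1/2$ then removes the traps that arise when patches are joined, and no power above $1/2$ can do so.

Several questions remain. Our constants deteriorate as $\gamma\to1/2$, and the endpoint itself is undecided. We do not know whether the factor $\log^2d$ is needed, or whether Model III works with a single probe at the resolution of the image. The lower bound concerns scans that form a long loop, so better conditioned benign losses may exist for other geometries. Finally, we have treated only noiseless data and known probes, and we have not analysed the running time of descent methods on $f$.

\appendix
\section{Auxiliary lemmas}

The following facts are standard; see \cite[Chapters 2, 4 and 5]{Ver} and \cite[Theorem 5.6]{BLM}. The complex versions follow by separating real and imaginary parts.

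\begin{lemma}\label{lem:aux}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\BA\in\C^{m\times d}$ has independent $\CN(0,1)$ entries and $m\ge Cd/\delta^2$, then $\|\frac1m\BA^*\BA-\bm I\|\le\delta$ with probability at least $1-2e^{-cm\delta^2}$.
\item[(b)] The average of $m$ independent centred complex variables of modulus at most $2$ exceeds $\delta$ in modulus with probability at most $4e^{-cm\delta^2}$.
\item[(c)] If the $E_l$ are independent standard exponential variables, $0\le\lambda_l\le1/L$ and $\sum_l\lambda_l\le1$, then $|\sum_l\lambda_l(E_l-1)|>\delta$ with probability at most $2e^{-cL\delta^2}$.
\item[(d)] If $Y$ is a complex $\Lambda$-Lipschitz function of a standard complex Gaussian vector, then for all $t>0$, $|Y-\E Y|>t\Lambda$ with probability at most $4e^{-t^2/2}$.
\end{enumerate}
\end{lemma}

\end{document}
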